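# Threshold Admission to a Multiserver Queue with Two Markov-Modulated Arrival Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A queue with $c$ exponential servers receives a controlled and an uncontrolled stream of customers, whose rates are modulated by an observed finite Markov chain. Admitting a controlled customer as the $k$-th in the system earns $g(k)$, where $g$ is nonincreasing and tends to zero. We ask which rewards make a phase-dependent threshold policy optimal for every modulation. It is sufficient that the decrements $g(k)-g(k+1)$ be log-concave. If $g(1)=\dots=g(c)$, in particular if $c=1$, this is also necessary. If only $g$ is log-concave, some threshold policy earns at least half of the optimum. These results hold for the discounted and the average reward criteria. For one explicit geometrically decreasing reward, threshold policies may earn an arbitrarily small fraction of the optimal average reward. When the reward is the probability of meeting a deadline, thresholds are optimal for all system parameters exactly when the deadline is constant or has a log-concave density.

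## 1 Introduction

We study a queue with $c$ exponential servers, an unlimited buffer and two classes of customers. A class 1 customer who finds $k$ others may be admitted, for a reward $g(k+1)$, or turned away. Class 2 customers always enter and bring no reward.

This model is due to Blanc, de Waal, Nain and Towsley [1], who took both streams to be Poisson with constant rates. For rewards that decrease geometrically beyond $c$, with mild conditions below $c$, they proved that a threshold policy is optimal for small discount rates and for the average criterion. No convexity is needed. They report that the usual techniques, value iteration among them, did not apply. In their telephone application, class 2 consists of calls forwarded by other switches, and such traffic is seldom steady. This suggests a question: *for which rewards does the threshold structure survive when the traffic fluctuates, and how much is lost when it does not?*

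Admission control is surveyed by Stidham [14]. Monotone policies for general or modulated input were obtained under convexity-type assumptions on the costs by Johansen and Stidham [5], Helm and Waldmann [3], and Yoon and Lewis [16]. The standard argument propagates concavity of the value function through one operator for each type of event (Lippman [9], Koole [7]). It is not available here, since our value function is bounded and nonincreasing in the queue length. Without convexity, but with Poisson input, Sanders et al. [13] obtain threshold policies for many-server systems with nonincreasing revenue profiles. In optimal stopping of random walks, threshold rules go with log-concavity of the reward itself (Hsiau et al. [4], Lin and Yao [8]). We know of no earlier characterization for the two-stream admission problem with modulated input.

We obtain three main results. First, thresholds are optimal under every modulation if the *decrements* of $g$ are log-concave, and this condition is necessary when $g$ is constant on $\{1,\dots,c\}$. The proof uses value iteration, with concavity replaced by a nonlinear inequality built from $g$. Second, log-concavity of $g$ does not ensure optimality, but it guarantees half of the optimal reward. Third, the hypotheses of [1] guarantee no positive fraction of the optimal average reward. Both streams are modulated in our counterexamples, and their mean load is arbitrarily small.

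Section 2 sets up the decision problem. Section 3 gives the exact condition for the discounted criterion, and Section 4 gives the factor one half. Section 5 carries both over to the average criterion and exhibits the unbounded loss. Section 6 treats general arrival streams and the single-stream case. Section 7 returns to the two applications of [1].

## 2 The Model

An *environment* consists of an irreducible Markov chain $Y_t$ on a finite set $\mathcal E$ of phases, with generator $Q$, and of arrival rates $\lambda_1(e),\lambda_2(e)\ge0$, $e\in\mathcal E$. Let $X_t$ be the number of customers present. The departure rate is $\mu_k:=\mu\min(k,c)$ when $X_t=k$. The controller observes $Z_t:=(X_t,Y_t)$. No stability condition is imposed.

We assume throughout that
$$G:=g(1)\ge g(2)\ge\cdots,\qquad G>0,\qquad \lim_{k\to\infty}g(k)=0, \tag{2.1}$$
and we write $f(k):=g(k)-g(k+1)$. A nonnegative sequence $a$ is *log-concave* if
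$$a(i)a(j+1)\le a(i+1)a(j)\quad\text{for } i<j. \tag{2.2}$$
Equivalently, its support is an interval on which $a(k+1)/a(k)$ is nonincreasing. If $f$ is log-concave then so is $g$, but not conversely.

A policy is a map $u(k,e)\in\{0,1\}$, where 1 means admission. It is a *threshold policy* if $u(k,e)=\mathbf 1\{k<N(e)\}$ with $0\le N(e)\le\infty$. Put $r_u(k,e):=\lambda_1(e)u(k,e)g(k+1)$ and, for $\alpha>0$,
$$V_\alpha(z;u):=\mathbb E_z^u\int_0^\infty e^{-\alpha t}r_u(Z_t)\,dt,\qquad W(z;u):=\liminf_{t\to\infty}\frac1t\,\mathbb E_z^u\int_0^t r_u(Z_\tau)\,d\tau .$$
A policy is *$\alpha$-optimal*, or *average optimal*, if it maximizes $V_\alpha(z;\cdot)$, or $W(z;\cdot)$, for every $z$. Let $V_\alpha^*:=\sup_uV_\alpha(\cdot\,;u)$.

For a function $V$, set $\nabla V(k,e):=V(k-1,e)-V(k,e)$, $k\ge1$. Let $L$ be the generator of $Z$ when all class 1 customers are rejected. For a sequence $d$, set
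$$s_d(k):=(g(k)-d(k))^+ .$$
Operations on sequences are applied phase by phase. The following result is standard [9, 12].

**Theorem 2.1.** *The function $V_\alpha^*$ is the unique bounded solution of*
$$\alpha V(k,e)=\lambda_1(e)\,\sigma(k+1,e)+LV(k,e) \tag{2.3}$$
*with $\sigma=s_{\nabla V}$. It is the limit of uniformized value iteration started from $0$.*

We shall also use (2.3) with other bounded functions $\sigma$. If $V$ is a bounded solution and $d=\nabla V$, Dynkin's formula gives, for every policy $u$,
$$V(z)-V_\alpha(z;u)=\mathbb E_z^u\int_0^\infty e^{-\alpha t}\Delta_u(Z_t)\,dt, \tag{2.4}$$
where
$$\Delta_u(k,e):=\lambda_1(e)\big[\sigma(k+1,e)-u(k,e)\big(g(k+1)-d(k+1,e)\big)\big]. \tag{2.5}$$
Call $u$ *greedy for $d$* if it admits wherever $d(k+1,e)<g(k+1)$ and rejects wherever $d(k+1,e)>g(k+1)$. When $\sigma=s_d$ we have $\Delta_u\ge0$, with equality for greedy policies.

We now write value iteration in terms of differences. Let $\mathcal B$ be the set of sequences $(d(k))_{k\ge1}$ with values in $[0,G]$, and let $p_k:=\mu_k/(c\mu)$. Potential departures, class 1 arrivals and class 2 arrivals correspond to the operators
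$$\begin{aligned}
T_0d(k)&:=p_{k-1}d(k-1)+(1-p_k)d(k),\\
T_1d(k)&:=d(k)+s_d(k)-s_d(k+1),\\
T_2d(k)&:=d(k+1),
\end{aligned}$$
where terms containing $p_0$ or $\mu_0$ vanish. With $\overline d:=\max(g,d)$ and $\underline d:=\min(g,d)$,
$$T_1d(k)=\overline d(k)+\underline d(k+1)-g(k+1). \tag{2.6}$$
This number lies between $\underline d(k+1)$ and $\overline d(k)$. Hence $T_1$, like $T_0$ and $T_2$, maps $\mathcal B$ into itself.

Choose $\Lambda$ so large that the matrix $P:=Q+\operatorname{diag}(\Lambda-\lambda_1-\lambda_2-c\mu)$ is nonnegative. Value iteration reads
$$(\alpha+\Lambda)V_{n+1}(k,e)=\lambda_1(e)s_{\nabla V_n}(k+1,e)+(\Lambda+L)V_n(k,e).$$
Taking differences gives $\nabla V_{n+1}=\mathcal T\nabla V_n$, where
$$\mathcal Td:=\frac{\lambda_1T_1d+\lambda_2T_2d+c\mu T_0d+Pd}{\alpha+\Lambda}. \tag{2.7}$$
The weights are nonnegative and add up to $\Lambda/(\alpha+\Lambda)<1$. Therefore $d=\nabla V^*_\alpha$ takes values in $[0,G]$. It satisfies $d=\mathcal Td$, that is, with the phase omitted,
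$$\alpha d(k)=\lambda_1\big(s_d(k)-s_d(k+1)\big)+\lambda_2\big(d(k+1)-d(k)\big)+\mu_{k-1}d(k-1)-\mu_kd(k)+Qd(k). \tag{2.8}$$

## 3 Discounted Reward Problem: the Exact Condition

We begin with sufficiency.

**Proposition 3.1.** *If $f$ is log-concave, then for every environment and every $\alpha>0$ some threshold policy is $\alpha$-optimal.*

The proof rests on two lemmas. The first concerns the uncontrolled events and is proved in the Appendix.

**Lemma 3.1.** *Let $\Phi_0\ge\Phi_1\ge\cdots$ be convex nondecreasing functions on $[0,G]$, with $\Phi_n(0)=0$ and $\Phi_0(y)\le y$. The set*
$$\mathcal C(\Phi):=\{d\in\mathcal B:\ d(k+n)\ge\Phi_n(d(k))\text{ for all }k\ge1,\ n\ge0\}$$
*is convex, contains $0$, is closed under pointwise limits, and is mapped into itself by $T_0$ and $T_2$.*

Assume that $f$ is log-concave, and let $k_0$ be the first index with $f(k_0)>0$. Then $g(k_0)=G$, and from $k_0$ on, $g$ decreases strictly for as long as it is positive. Define $F$ on $[0,G]$ by
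$$F(0)=0,\qquad F(g(k))=g(k+1)\quad\text{for }k\ge k_0,$$
with linear interpolation. This function is continuous and nondecreasing, and $F(y)\le y$. Its slope on a nondegenerate interval $[g(k+1),g(k)]$ is $f(k+1)/f(k)$. Thus log-concavity of $f$ makes $F$ *convex*. Put
$$\mathcal C_F:=\{d\in\mathcal B:\ d(k+1)\ge F(d(k))\text{ for all }k\ge1\}. \tag{3.1}$$
This is the set $\mathcal C(\Phi)$ in which $\Phi_n$ is the $n$-th iterate of $F$.

We shall use the fact that every convex function $\Phi$ satisfies
$$\Phi(x+z-y)\le\Phi(x)+\Phi(z)-\Phi(y)\quad\text{for }x\le y\le z. \tag{3.2}$$

**Lemma 3.2.** *If $f$ is log-concave, then $T_1$ maps $\mathcal C_F$ into itself.*

**Proof.** Let $d\in\mathcal C_F$. Since $g\in\mathcal C_F$ and $F$ is nondecreasing, both $\overline d$ and $\underline d$ belong to $\mathcal C_F$. If $k+1\ge k_0$, then (2.6) and (3.2) give
$$\begin{aligned}
F(T_1d(k))&\le F(\overline d(k))+F(\underline d(k+1))-F(g(k+1))\\
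&\le\overline d(k+1)+\underline d(k+2)-g(k+2)=T_1d(k+1).
\end{aligned}$$
If $k+1<k_0$, then $g(k)=g(k+1)=g(k+2)=G$. In that case $T_1d(k)=d(k+1)$ and $T_1d(k+1)=d(k+2)$, and the inequality is inherited from $d$. ∎

**Proof of Proposition 3.1.** We show by induction that $\nabla V_n(\cdot,e)\in\mathcal C_F$ for all $e$.

*Basis step.* We have $\nabla V_0=0\in\mathcal C_F$.

*Inductive step.* By (2.7) and Lemmas 3.1 and 3.2, $\nabla V_{n+1}(\cdot,e)$ is a convex combination of $0$ and of other members of $\mathcal C_F$.

In the limit, $d:=\nabla V_\alpha^*$ lies in $\mathcal C_F$ in every phase. Define
$$N(e):=\inf\{k\ge k_0:\ d(k+1,e)\ge g(k+1)\}. \tag{3.3}$$
For $k<N(e)$ we have $d(k+1,e)\le g(k+1)$; when $k<k_0$ this holds because $g(k+1)=G$. For $j\ge k_0$, the inequality $d(j,e)\ge g(j)$ implies $d(j+1,e)\ge F(g(j))=g(j+1)$. Hence $d(k+1,e)\ge g(k+1)$ for all $k\ge N(e)$. The policy with thresholds (3.3) is therefore greedy, and it is optimal by (2.4). ∎

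The converse already holds within the class of three-phase environments.

**Proposition 3.2.** *Assume that $g(1)=\dots=g(c)$ and that $f$ is not log-concave. Then there are $\alpha_0>0$ and a three-phase environment, with arbitrarily small mean total arrival rate, in which no threshold policy is $\alpha$-optimal for any $\alpha\in(0,\alpha_0]$.*

This follows from the next lemma, proved in the Appendix.

**Lemma 3.3.** *Under the assumptions of Proposition 3.2, there are integers $i<j$ and $\alpha_0>0$ with the following property. There is an environment with phases $0,1,2$, with $\lambda_1(1),\lambda_2(1)>0$ and arbitrarily small mean total arrival rate, such that for $\alpha\in[0,\alpha_0]$ every $[0,G]$-valued solution of (2.8) satisfies*
$$d(i+1,1)>g(i+1),\qquad d(j+1,1)<g(j+1).$$

**Proof of Proposition 3.2.** A threshold policy $u$ either admits at $(i,1)$ or rejects at $(j,1)$. With $V=V_\alpha^*$ in (2.4), we have $\Delta_u\ge0$ everywhere and $\Delta_u>0$ at one of these two states. Hence $u$ is not optimal. ∎

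**Remark 3.1.** Take $c=1$ and $g=(4,3,2,0,0,\dots)$. This reward is log-concave, and even concave until it vanishes. Its decrements $1,1,2$ are not log-concave, so Proposition 3.2 applies. The class 2 rate in the Appendix may then be any number in $(\mu/2,\mu)$. Thus the failure does not require class 2 to overload the server, even temporarily.

**Remark 3.2.** Convexity of $F$ says that a shift of $g$ is a convex transform of $g$. This is a discrete form of Pratt's comparison of risk aversion [10]. It helps here because (3.1) does not refer to the position $k$, and so is unaffected when uncontrolled arrivals shift the queue.

## 4 Discounted Reward Problem: the Log-Concave Case

We now assume only that $g$ is log-concave. By Remark 3.1 thresholds need not be optimal, but the loss is bounded.

**Proposition 4.1.** *If $g$ is log-concave, then for every environment and every $\alpha>0$ there is a threshold policy $\hat u$ such that $V_\alpha(z;\hat u)\ge\frac12V_\alpha^*(z)$ for all $z$.*

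We modify the optimality equation by replacing $s_d$ with its least nonincreasing majorant,
$$\hat s_d(k):=\sup_{j\ge k}s_d(j).$$
For $d\in\mathcal B$ we have $0\le\hat s_d(k)\le g(k)$. Since $\hat s_d(k)=\max\{g(k)-d(k),\hat s_d(k+1)\}$, the operator that replaces $T_1$ is
$$\hat T_1d(k):=d(k)+\hat s_d(k)-\hat s_d(k+1)=\max\{d(k),\ g(k)-\hat s_d(k+1)\}. \tag{4.1}$$
It maps $\mathcal B$ into itself and is nonexpansive in the supremum norm.

For each $m$ with $g(m)>0$, the functions
$$\Phi^m_n(y):=g(m+n)\Big(\frac y{g(m)}-1\Big)^+,\qquad n\ge0,$$
satisfy the assumptions of Lemma 3.1. Let $\hat{\mathcal C}$ be the intersection of the sets $\mathcal C(\Phi^m)$. The following lemma is proved in the Appendix.

**Lemma 4.1.** *If $g$ is log-concave, then $\hat T_1$ maps $\hat{\mathcal C}$ into itself, and every $d\in\hat{\mathcal C}$ satisfies*
$$\hat s_d(k)\le(2g(k)-d(k))^+,\qquad k\ge1. \tag{4.2}$$

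**Proof of Proposition 4.1.** Replace $T_1$ by $\hat T_1$ in (2.7). The resulting operator is a contraction. By Lemmas 3.1 and 4.1, it has a fixed point $d$ that lies in $\hat{\mathcal C}$ in every phase.

Let $\hat V_\alpha$ be the bounded solution of the linear equation (2.3) with $\sigma:=\hat s_d$. Both $\nabla\hat V_\alpha$ and $d$ satisfy (2.8) with $s_d$ replaced by this fixed $\sigma$. Their difference is thus a bounded fixed point of the linear contraction obtained from (2.7) by replacing $T_1$ with the identity. Hence $\nabla\hat V_\alpha=d$.

Since $\hat s_d\ge s_d$, we have $\Delta_u\ge0$ for every $u$, and (2.4) gives $\hat V_\alpha\ge V^*_\alpha$. Now let
$$\hat u(k,e):=\mathbf 1\{\hat s_d(k+1,e)>0\}. \tag{4.3}$$
This is a threshold policy because $\hat s_d$ is nonincreasing. Where it rejects, $\Delta_{\hat u}=0$. Where it admits, (4.2) gives $\Delta_{\hat u}(k,e)\le\lambda_1(e)g(k+1)$. Thus
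$$\Delta_{\hat u}\le r_{\hat u}. \tag{4.4}$$
By (2.4), $\hat V_\alpha(z)-V_\alpha(z;\hat u)\le V_\alpha(z;\hat u)$, and the result follows. ∎

**Remark 4.1.** We do not know whether $1/2$ is the best constant.

## 5 The Average Reward Problem

The preceding results have the following counterparts.

**Proposition 5.1.**

1. *If $f$ is log-concave, then in every environment some threshold policy is average optimal.*
2. *If $g(1)=\dots=g(c)$ and $f$ is not log-concave, then there is a three-phase environment, with arbitrarily small mean total arrival rate, in which no threshold policy is average optimal.*
3. *If $g$ is log-concave, then in every environment some threshold policy $\hat u$ satisfies $W(z;\hat u)\ge\frac12\sup_uW(z;u)$ for all $z$.*

We let the discount rate vanish by means of a lemma proved in the Appendix.

**Lemma 5.1.** *Let $(V_\alpha,\sigma_d)$ stand for $(V^*_\alpha,s_d)$ or, when $g$ is log-concave, for $(\hat V_\alpha,\hat s_d)$. Along some sequence $\alpha\downarrow0$ we have $\alpha V_\alpha\to R$ and $\nabla V_\alpha\to d=\nabla h$ pointwise. Here $R$ is a constant, $h$ is bounded above and of at most linear growth, and*
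$$R=\lambda_1(e)\sigma_d(k+1,e)+Lh(k,e). \tag{5.1}$$

**Proof of Proposition 5.1.** In both cases of the lemma, the Abelian inequality [15] gives
$$W(z;u)\le\liminf_{\alpha\downarrow0}\alpha V_\alpha(z;u)\le R.$$
Define $\Delta_u$ by (2.5), using the limiting $d$ and $\sigma_d$. Dynkin's formula and (5.1) give
$$Rt-\mathbb E_z^u\int_0^tr_u(Z_\tau)\,d\tau=\mathbb E_z^u\int_0^t\Delta_u(Z_\tau)\,d\tau+\mathbb E_z^uh(Z_t)-h(z). \tag{5.2}$$

Take first $\sigma_d=s_d$. Since $h$ is bounded above, every greedy policy has $W=R$ and is average optimal. If $f$ is log-concave, then $d$ lies in $\mathcal C_F$ in every phase, and (3.3) defines a greedy threshold policy. This proves statement 1.

For statement 2, use the environment of Lemma 3.3, with mean total arrival rate below $c\mu$. Under any policy, $X_t$ is dominated by the stable queue that admits everyone. Hence the irreducible chain $Z$ is positive recurrent, and $\mathbb E_z^uh(Z_t)=o(t)$. By (5.2), $R-W(z;u)$ is the stationary mean of $\Delta_u$. Now $d$ solves (2.8) with $\alpha=0$, so Lemma 3.3 shows that this mean is positive for every threshold policy.

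For statement 3, take $\sigma_d=\hat s_d$. The limit $d$ lies in $\hat{\mathcal C}$ in every phase, so the policy (4.3) satisfies (4.4). Then (5.2) gives $W(z;\hat u)\ge R/2$. ∎

The reward in the next result satisfies $g(k+1)\le g(k)/2$. By [1], a threshold policy is therefore average optimal for it whenever the rates are constant.

**Proposition 5.2.** *Let $c=\mu=1$ and*
$$g(k):=2^{-k-\lceil\sqrt k\,\rceil^2}. \tag{5.3}$$
*For every $\eta>0$ there are an environment, with mean total arrival rate at most $\eta$, and a policy $u^*$ with positive average reward, such that $W(z;u)\le\eta\,W(z;u^*)$ for every threshold policy $u$ and every $z$.*

Consider a single phase with class 1 rate $\lambda$ and no class 2 arrivals, which ends at rate 3. Let $v(x;u)$ be the expected reward collected during this phase when it starts with $x$ customers. The following estimates are proved in the Appendix.

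**Lemma 5.2.** *In the setting of Proposition 5.2:*

1. *There is a function $\delta(\lambda)$, tending to $0$ as $\lambda\downarrow0$, such that $v(x;u)\le\delta(\lambda)4^{-x}$ for all $x$ and all threshold policies $u$.*
2. *Let $(1+\lambda/4)^n\ge2$, and let $u^*$ admit at $k$ exactly when $k+1\in\{1,4,9,\dots,n^2\}$. Then $v(x;u^*)\ge4^{-x}/8$ for $x\ge n^2$.*

**Proof of Proposition 5.2.** Choose $\lambda$ with $32\,\delta(\lambda)\le\eta$, and then $n$ and $u^*$ as in the lemma. The environment cycles through:

- a rest phase, without arrivals and with exit rate $\varepsilon$;
- $J$ filling phases, each with $\lambda_1=0$, $\lambda_2=\kappa$ and exit rate $\kappa$;
- the phase of Lemma 5.2.

Let $\xi$ be the queue length after the filling phases when they start from an empty queue, and let $m:=\mathbb E\,4^{-\xi}$. As $\kappa\to\infty$, $\xi$ converges in law to a sum of $J$ independent geometric variables with ratio $1/2$. Reweighting this law by $4^{-\xi}$ turns it into the law of a sum of $J$ independent geometric variables with ratio $1/8$. We may therefore choose $J$, and then $\kappa$, so that
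$$\mathbb E\big[4^{-\xi}\mathbf 1\{\xi\ge n^2\}\big]\ge m/2.$$
Finally choose $\varepsilon$ with $\varepsilon(J+\lambda/3)\le\min(\eta,1/2)$. Let $\nu\le\varepsilon$ be the number of cycles per unit time. The mean total arrival rate is $\nu(J+\lambda/3)\le\min(\eta,1/2)$, so $Z$ has a stationary law $\pi$ under every policy.

Customers left over from earlier cycles can only increase the queue length after the filling phases. By statement 1 of the lemma, every threshold policy therefore has average reward at most $\nu\,\delta(\lambda)m$.

Under $u^*$, the probability $\pi(X>0)$ equals the throughput. Rest phases thus end with an empty queue at rate
$$\varepsilon\,\pi(X=0,\ \text{rest})\ge\nu-\varepsilon\,\pi(X>0)\ge\nu-\varepsilon\nu(J+\lambda/3)\ge\nu/2 .$$
By statement 2 of the lemma, $W(z;u^*)\ge(\nu/2)(m/2)/8=\nu m/32$. ∎

## 6 Extensions of the Model

### 6.1 General streams and finite horizons

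Sufficiency does not depend on the Markov structure. Consider steps $t=1,\dots,M$ and a filtration $(\mathcal F_t)$ that is not influenced by the queue. Each step has an $\mathcal F_t$-measurable type: class 1 arrival, class 2 arrival, potential departure, or no event. A potential departure removes one of $k$ customers with probability $p_k$, by an independent trial. Rewards from step $t$ on are multiplied by an $\mathcal F_t$-measurable factor $\omega_t\in[0,1]$. The controller knows $\mathcal F_t$ and the history of the queue. This allows for batches, dependent streams, hidden phases and forecasts of the traffic.

**Proposition 6.1.** *If $f$ is log-concave, the expected total reward is maximized by a rule that admits at step $t$ exactly when the queue length is below an $\mathcal F_t$-measurable threshold.*

**Proof.** Let $d_t$ be the difference sequence of the optimal conditional expected reward after step $t$. Backward induction gives $d_M=0$ and
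$$d_{t-1}=\mathbb E\big[\omega_t\,T^{(t)}d_t\mid\mathcal F_{t-1}\big],$$
where $T^{(t)}$ is $T_0$, $T_1$, $T_2$ or the identity, according to the type of step $t$. Lemmas 3.1 and 3.2 and the conditional Jensen inequality give $d_t\in\mathcal C_F$ almost surely. Now use (3.3). ∎

### 6.2 The single-stream case

The gap between log-concavity of $g$ and of $f$ is caused by the uncontrolled stream.

**Proposition 6.2.** *If $\lambda_2\equiv0$ and $g$ is log-concave, then threshold policies are optimal for both criteria.*

**Proof.** Let $\rho_k:=g(k+1)/g(k)$, with $0/0:=0$, so that $1\ge\rho_1\ge\rho_2\ge\cdots$. Replace $\mathcal C_F$ by the closed convex set of all $d\in\mathcal B$ with $d(k+1)\ge\rho_kd(k)$ for all $k$. For such $d$,
$$\rho_kT_0d(k)\le(p_{k-1}+p_{k+1}-p_k)d(k)+(1-p_{k+1})d(k+1)\le T_0d(k+1).$$
Also $\overline d(k+1)\ge\rho_k\overline d(k)$ and $s_d(k+2)\le\rho_{k+1}s_d(k+1)\le\rho_ks_d(k+1)$. Since $T_1d(k)=\overline d(k)-s_d(k+1)$, the set is invariant under $T_1$ as well. On this set, $d(k)\ge g(k)$ implies $d(k+1)\ge g(k+1)$, so some greedy policy is a threshold policy. Conclude as in Propositions 3.1 and 5.1. ∎

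## 7 Applications

**Example 1 (deadlines).** As in [1], each class 1 customer has an independent deadline $D\in(0,\infty)$, and $g(k)$ is the probability that the customer completes service within it. The average reward is then the goodput. Under first-come first-served service,
$$g(k)=\mathbb P\big(S+\Gamma_{(k-c)^+}<D\big),$$
where $S$ is exponential with rate $\mu$, and $\Gamma_j$ is an independent sum of $j$ exponentials with rate $c\mu$. Thus (2.1) holds and $g(1)=\dots=g(c)$.

**Proposition 7.1.**

1. *If $D$ is constant or has a log-concave density, then threshold policies are optimal, for both criteria, for all $c$, $\mu$ and all environments.*
2. *Conversely, suppose that for $c=1$, every $\mu$ and every environment, some threshold policy maximizes the goodput. Then $D$ is constant or has a log-concave density.*
3. *If $\mathbb P(D>t)$ is log-concave in $t$ (increasing failure rate), then some threshold policy always achieves at least half of the optimal goodput.*

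**Proof.** We use three known facts.

- (a) Convolution preserves log-concavity of functions (Prékopa [11]).
- (b) If $\psi$ is integrable and log-concave on $(0,\infty)$, then the sequence $\int_0^\infty t^j\psi(t)\,dt/j!$, $j\ge0$, is log-concave (Karlin et al. [6]).
- (c) A probability law on the line that is a weak limit of laws with log-concave densities is a point mass or has a log-concave density (Borell [2]).

For statement 1, $D-S$ has a log-concave density $\varphi$ by (a). We have $f(k)=0$ for $k<c$, and
$$f(c+j)=\int_0^\infty\frac{(c\mu t)^j}{j!}e^{-c\mu t}\varphi(t)\,dt,\qquad j\ge0.$$
By (b), $f$ is log-concave. Propositions 3.1 and 5.1 apply.

For statement 2, let $K$ be the number of points of a rate $\mu$ Poisson process in $[0,D]$. By Proposition 5.1, the sequence $f(k)=\mathbb P(K=k)$, $k\ge1$, is log-concave for every $\mu$. Let $\varphi_\mu$ be its log-linear interpolation on $[1,\infty)$, which is a log-concave function. The integral of $\varphi_\mu$ over $[k,k+1]$ lies between $f(k)$ and $f(k+1)$. Since $f$ is unimodal,
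$$\Big|\int_1^{k+1}\varphi_\mu-\sum_{i=1}^kf(i)\Big|\le2\max f\qquad\text{for all }k.$$
As $\mu\to\infty$, both $\max f$ and $\mathbb P(K=0)$ tend to $0$, and $K/\mu\to D$ in probability. The densities proportional to $t\mapsto\varphi_\mu(\mu t)$ therefore converge weakly to the law of $D$, and (c) applies.

For statement 3, $H(t):=\mathbb P(D-S>t)$ is log-concave by (a), and $g(c+j)=\mathbb EH(\Gamma_j)$. By (b), this sequence is log-concave on $j\ge1$. The inequality $H(0)H(s+t)\le H(s)H(t)$ for $s,t\ge0$ gives $g(c)g(c+2)\le g(c+1)^2$. As $g$ is nonincreasing and constant up to $c$, it is log-concave. Proposition 5.1 applies. ∎

Deterministic, exponential and Erlang deadlines, all considered in [1], thus lead to threshold policies for every modulation and every discount rate. Hyperexponential deadlines are also covered by [1], but they fail the condition of statement 2. So does an exponential deadline cut off by a fixed timeout, for which statement 3 still guarantees half of the optimal goodput.

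**Example 2 (throughput against delay).** The second application of [1] has $g(k)=r-w(k)$, where $r>1/\mu$ and $w(k)=1/\mu+(k-c)^+/(c\mu)$ is the mean sojourn time. The positive decrements of $g^+$ are consecutive and equal to $1/(c\mu)$, except for the last, which may be smaller. Hence $g^+$ has log-concave decrements. The threshold policy (3.3) for $g^+$ never admits where $g^+=0$, so it earns the same under $g$ as under $g^+$. Since $g\le g^+$, it is optimal for $g$ too. This holds in every environment and for both criteria.

## A Appendix

**Proof of Lemma 3.1.** Only the invariance under $T_0$ is not immediate. Let $d\in\mathcal C(\Phi)$. The case $n=0$ is automatic, so let $n\ge1$. The weights in $T_0d(k)$ add up to at most one and $\Phi_n(0)=0$. By convexity,
$$\Phi_n(T_0d(k))\le p_{k-1}\Phi_n(d(k-1))+(p_{k+n}-p_k)\Phi_n(d(k))+(1-p_{k+n})\Phi_n(d(k)).$$
In the middle term we use $\Phi_n(d(k))\le\Phi_{n-1}(d(k))\le d(k+n-1)$. The right-hand side is then at most
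$$(p_{k-1}+p_{k+n}-p_k)\,d(k+n-1)+(1-p_{k+n})\,d(k+n).$$
Since $p_k$ is concave in $k$, the first coefficient is at most $p_{k+n-1}$. The sum is thus at most $T_0d(k+n)$. ∎

**Proof of Lemma 3.3.** Choose $i<j$ with $f(i)f(j+1)>f(i+1)f(j)$. Then $f(i)>0$, so $i\ge c$. We can choose $b>0$, and then $\alpha_0>0$, such that
$$c\mu f(i)-bf(i+1)>\alpha_0G,\qquad c\mu f(j)-bf(j+1)<0. \tag{A.1}$$
Let $q\ge1$. Since $g$ tends to $0$, there is an integer $n=n(q)\ge1$ with
$$\frac1{n+1}\sum_{l\ge0}\Big(\frac n{n+1}\Big)^lg(l+1)\le q^{-2}. \tag{A.2}$$
The environment moves in the order $0\to1\to2\to0$, with the following rates.

| phase | $\lambda_1$ | $\lambda_2$ | exit rate |
|---|---|---|---|
| 0 | $0$ | $0$ | $1/(nq^2)$ |
| 1 | $1$ | $b$ | $q$ |
| 2 | $nq^2$ | $0$ | $q^2$ |

Its mean total arrival rate is at most $(2+b)/q^2$. Write $d_e:=d(\cdot,e)$, $s_e:=s_{d_e}$ and $K:=(c\mu+\alpha_0)G$. The $O(\cdot)$ terms below are for fixed $k$ as $q\to\infty$, uniformly in $\alpha\in[0,\alpha_0]$ and in the solution $d$.

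*Step 1: phase 0.* Equation (2.8) gives $\mu_kd_0(k)\le\mu_{k-1}d_0(k-1)+G/q^2$. Hence $d_0(k)\le kG/(\mu q^2)$.

*Step 2: phase 2.* Dividing (2.8) by $q^2$ gives
$$d_2(k)=n\big(s_2(k)-s_2(k+1)\big)+d_0(k)+\epsilon(k),\qquad|\epsilon(k)|\le K/q^2.$$
If $d_2(k)>g(k)$, then $s_2(k)=0$, and so $d_2(k)\le d_0(k)+K/q^2$. If $s_2(k)>0$, then $d_2(k)=g(k)-s_2(k)$, and so
$$(n+1)s_2(k)\le n\,s_2(k+1)+g(k)+K/q^2 .$$
The last inequality also holds when $s_2(k)=0$. Iterating it and using (A.2) gives $s_2(k)\le(1+K)/q^2$. Altogether,
$$d_2(k)=g(k)+O(q^{-2}).$$

*Step 3: phase 1.* Equation (2.8) reads
$$q\big(d_1(k)-d_2(k)\big)=s_1(k)-s_1(k+1)+b\big(d_1(k+1)-d_1(k)\big)+\mu_{k-1}d_1(k-1)-(\mu_k+\alpha)d_1(k).$$
The right-hand side is bounded. Hence $d_1(k)=g(k)+O(1/q)$ and $s_1(k)=O(1/q)$. Substituting these estimates back, we obtain for $k\ge c$
$$q\big(d_1(k+1)-g(k+1)\big)=c\mu f(k)-bf(k+1)-\alpha g(k+1)+O(1/q).$$
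By (A.1), for all large $q$ this is positive at $k=i$ and negative at $k=j$. ∎

**Proof of Lemma 4.1.** Fix $m$ and $n$, and write $\Phi:=\Phi_n^m$. We first show that
$$\Phi(g(k))-\Phi(g(j))\le g(k+n)-g(j+n)\quad\text{for }k\le j. \tag{A.3}$$
It suffices to take $j=k+1$. The left-hand side vanishes if $k\ge m$ or $g(m+n)=0$. Otherwise, using log-concavity of $g$ twice, it equals
$$f(k)\frac{g(m+n)}{g(m)}\le f(k)\frac{g(k+n)}{g(k)}\le f(k+n).$$
This proves (A.3). Letting $j\to\infty$ gives $\Phi(g(k))\le g(k+n)$, so $g\in\hat{\mathcal C}$.

Let $d\in\hat{\mathcal C}$. Then $\underline d\in\hat{\mathcal C}$ too. Put $y:=g(k)-\hat s_d(k+1)$. For every $j>k$ we have $0\le y\le g(k)+\underline d(j)-g(j)$. By (3.2) and (A.3),
$$\begin{aligned}
\Phi(y)&\le\Phi(g(k))-\Phi(g(j))+\Phi(\underline d(j))\\
&\le g(k+n)-g(j+n)+\underline d(j+n)=g(k+n)-s_d(j+n).
\end{aligned}$$
Taking the infimum over $j>k$ gives $\Phi(y)\le g(k+n)-\hat s_d(k+n+1)$. We also have $\Phi(d(k))\le d(k+n)$. By (4.1), $\Phi(\hat T_1d(k))\le\hat T_1d(k+n)$, which proves the invariance.

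Inequality (4.2) is trivial if $g(k)=0$. Otherwise take $m=k$, which gives $d(k+n)\ge g(k+n)\big(d(k)/g(k)-1\big)$. Hence, for all $n\ge0$,
$$g(k+n)-d(k+n)\le g(k+n)\Big(2-\frac{d(k)}{g(k)}\Big)\le(2g(k)-d(k))^+ .$$
This is (4.2). ∎

**Proof of Lemma 5.1.** Equation (2.3) gives $0\le\alpha V_\alpha\le G\max_e\lambda_1(e)$. Since $0\le\nabla V_\alpha\le G$, the same equation at $k=0$ shows that the vector $QV_\alpha(0,\cdot)$ is bounded uniformly in $\alpha$. Fix a phase $e_0$. The kernel of $Q$ consists of the constant vectors, so $V_\alpha(0,\cdot)-V_\alpha(0,e_0)$ is uniformly bounded as well. Thus $h_\alpha:=V_\alpha-V_\alpha(0,e_0)$ satisfies
$$-C-Gk\le h_\alpha(k,e)\le C$$
for a constant $C$. A diagonal argument gives a sequence along which $\alpha V_\alpha(0,e_0)\to R$ and $h_\alpha\to h$ pointwise. Then $\alpha V_\alpha\to R$ at every state. Both $s_d$ and $\hat s_d$ are continuous under pointwise convergence in $\mathcal B$, because $s_d(j)\le g(j)\to0$. Passing to the limit in (2.3) gives (5.1). ∎

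**Proof of Lemma 5.2.** Put $I(k):=4^kg(k)=2^{k-\lceil\sqrt k\,\rceil^2}$. Then $I\le1$, with equality at the squares. The sum of $I$ over each block $\{(j-1)^2+1,\dots,j^2\}$ is at most 2.

*Statement 1.* Let $N\le\infty$ be the threshold. Let $\beta_j$ be the probability that the queue goes from $j$ to $j-1$ before the phase ends. Conditioning on the first event gives
$$\beta_j=\frac1{4+\lambda(1-\beta_{j+1})\mathbf 1\{j<N\}}.$$
Hence $\beta_j\le1/4$ for all $j$, and $\beta_j\le\theta/4$ for $j<N$, where $\theta:=(1+3\lambda/16)^{-1}$.

We have $v(x;u)=\lambda\sum_{k<N}g(k+1)\tau(k)$, where $\tau(k)$ is the expected time spent at $k$ during the phase, and $\sum_k\tau(k)=1/3$. The terms with $k\ge x$ contribute at most $\lambda g(x+1)/3\le\lambda4^{-x}/12$. For $k<y:=\min(x,N)$,
$$\tau(k)\le\tfrac13\,\beta_x\cdots\beta_{k+1}\le\tfrac13\,4^{k-x}\theta^{\,y-k-1}.$$
It follows that
$$4^xv(x;u)\le\frac\lambda{12}\Big(1+\sum_{i=1}^yI(i)\theta^{\,y-i}\Big).$$
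The block containing $y$ contributes at most 2 to the sum. Number the earlier blocks backwards by $l=0,1,\dots$. In block $l$ we have $y-i\ge l^2$. We may therefore take
$$\delta(\lambda):=\frac\lambda{12}\Big(3+2\sum_{l\ge0}\theta^{\,l^2}\Big),$$
which is $O(\sqrt\lambda)$ as $\lambda\downarrow0$.

*Statement 2.* Let $x\ge n^2$ and $1\le j\le n$. The first admission takes place at queue length $j^2-1$ with probability
$$4^{-(x-j^2+1)}\Big(\frac4{4+\lambda}\Big)^{n-j}\frac\lambda{4+\lambda},$$
and it then earns $g(j^2)=4^{-j^2}$. Summing over $j$,
$$v(x;u^*)\ge4^{-x-1}\big(1-(1+\lambda/4)^{-n}\big)\ge4^{-x}/8 .\qquad∎$$
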